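# Technical Note: Capacitated Assortment Optimization under Single Crossing Mixtures of Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated assortment problems under a mixture of multinomial logit models with arbitrarily many customer types. We assume that the preference weights are single crossing: the products and types can be ordered so that the weight of a later product, relative to an earlier one, never falls as the type increases. This condition covers nested consideration sets, a random price coefficient with any finite distribution, income effects and locational preferences. We give a polynomial time approximation scheme for every such mixture. It needs no bounds on the utilities, the revenues or the rank of the weight matrix, and each type may have its own no purchase weight. Unless P = NP, the result is sharp in two respects, even without a capacity constraint. Single crossing mixtures have no fully polynomial time approximation scheme, and mixtures with two crossings have no polynomial time approximation scheme.

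## 1 Introduction

Mixtures of multinomial logit models are a standard way to describe heterogeneous customers, and they can approximate a broad class of random utility models; see McFadden and Train (2000). Optimizing an assortment under such a mixture is difficult. The general problem is hard to approximate, and the standard approximation schemes take time exponential in the number of customer types. This dependence matters even for simple specifications. A logit model with one random price coefficient has as many types as there are points in the support of that coefficient.

Feldman and Topaloglu (2018) identify a setting in which many types can be handled. They give a fully polynomial time approximation scheme (FPTAS) when the consideration sets are nested and all types share the same product weights. They point out that their model cannot let the reaction to price or quality vary across customers, and they leave that case unresolved.

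In this paper, we show that the ordering of the types is enough, and that common weights are unnecessary. Let $v_{jk}$ be the preference weight of product $j$ for type $k$. We call the weights *single crossing* if

$$v_{ik}\,v_{jl}\ \ge\ v_{jk}\,v_{il}\qquad\text{for all products } i<j \text{ and types } k<l. \tag{1}$$

For positive weights, (1) says that the mean utilities $\log v_{jk}$ have increasing differences. The condition is also known as total positivity of order two; see Karlin (1968). It does not involve the revenues or the no purchase option.

**Main Contributions.** We give a deterministic polynomial time approximation scheme (PTAS) for the capacitated assortment problem under (1). For an instance of encoding length $\mathcal L$, it obtains a $1-\epsilon$ fraction of the optimal expected revenue in time $(\mathcal L/\epsilon)^{O(\epsilon^{-2}\log(2/\epsilon))}$. To our knowledge, no PTAS with unrestricted utilities, revenues and number of types was known even for one random price coefficient. The exponent is large, so the result is a statement about approximability rather than a practical method.

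The algorithm has two ingredients. First, we show that the total weight of any assortment can be certified for all types in one pass over the products, while storing only $O(\epsilon^{-1}\log(2/\epsilon))$ numbers at a time. This handles both the numerator and the denominator of each type's expected revenue. The two quantities may, however, become available at distant points of the pass. Second, we show that after ignoring a small fraction of the revenue, $O(1/\epsilon)$ synchronized passes bring each numerator together with its denominator.

We also establish limits, assuming P ≠ NP. There is no FPTAS under (1). There is no PTAS if two crossings are allowed, or if one random coefficient is combined with arbitrary price cutoffs, product constants and no purchase weights. Finally, we extend the PTAS to two pricing problems with finite price menus, and to a fixed number of single crossing classes with a common product order and a bounded revenue ratio.

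**Single Crossing Mixtures.** Each of the following models satisfies (1) after sorting the products and types. The constants $w_j\ge0$ are arbitrary, and $p_j$ and $q_j$ denote price and quality.

- *Nested consideration sets:* $v_{jk}=w_j\,\mathbf 1(p_j\le b_k)$.
- *One random coefficient:* $v_{jk}=w_j\,e^{-\beta_kp_j}$ or $v_{jk}=w_j\,e^{\gamma_kq_j}$.
- *Income effects:* $v_{jk}=w_j\max\{b_k-p_j,0\}^{\beta}$ with $\beta>0$. This is the income term of Berry et al. (1995), without their other random coefficients.
- *Locational preferences:* $v_{jk}=w_j\,e^{-d(x_j-y_k)}$, where $x_j$ and $y_k$ lie on a line and $d$ is convex.

Entrywise multiplication preserves (1). Hence the condition also covers

$$v_{jk}=w_j\,e^{-\beta_kp_j+\gamma_kq_j}\,\mathbf 1(p_j\le b_k),$$

provided that price and quality are nondecreasing in $j$, and that later types have weakly smaller $\beta_k$ and weakly larger $\gamma_k$ and $b_k$. This is the model left open by Feldman and Topaloglu (2018), in the case where a single index, such as income, orders the customers and price and quality rise together.

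**Literature Review.** Talluri and van Ryzin (2004) solve the uncapacitated problem with one type. Rusmevichientong et al. (2014) show that two types already make it NP-hard, and they identify special mixtures for which revenue ordered assortments are optimal. For general uncapacitated mixtures, these assortments have a guarantee that deteriorates with the logarithm of the revenue ratio; see Berbeglia and Joret (2020). Désir et al. (2022) give an FPTAS for the capacitated problem with a fixed number of types, along with strong inapproximability when that number is unrestricted. The closest work to ours is Feldman and Topaloglu (2018). We use their idea of scanning the products with geometrically rounded partial sums. On nested consideration sets, their algorithm remains much faster than ours.

Ordered preferences also appear in other choice models. Aouad et al. (2021) give dynamic programs for structured ranking-based models. Apesteguia et al. (2017) characterize random utility models whose rankings are single crossing. In our model only the mean utilities are ordered, so with positive weights every ranking can occur. Akchen et al. (2026) give a PTAS for a model of size substitution in which customers move by a bounded number of sizes. We impose no such locality. For pricing under general logit mixtures, van de Geer and den Boer (2022) give a scheme whose running time is exponential in the number of types.

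Our second ingredient uses the shifting technique of Hochbaum and Maass (1985) and Baker (1994). The layers to which we apply it resemble those in the analysis of one-queue graphs by Heath and Rosenberg (1992). The final rounding is standard for constrained path problems; see Hassin (1992).

**Organization.** Section 2 formulates the problem and states the hardness results. Section 3 develops a local description of an assortment. Section 4 turns this description into the state space of a dynamic program. Section 5 gives the PTAS, Section 6 gives the extensions, and Section 7 concludes.

## 2 Assortment Problem and Computational Complexity

The products are $1,\ldots,n$ and the customer types are $1,\ldots,m$. Product $j$ has revenue $r_j>0$ and uses $c_j\ge0$ units of space, of which $C\ge0$ are available. Type $k$ has arrival probability $\lambda_k$, product weights $v_{jk}\ge0$ and no purchase weight $v_{0k}>0$. All of these are rational numbers encoded in binary. The expected revenue of an assortment $S$ is

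$$\mathrm{Rev}(S)=\sum_{k=1}^m\lambda_k\,\frac{\sum_{j\in S}r_j\,v_{jk}}{v_{0k}+\sum_{j\in S}v_{jk}}.$$

For the pricing applications, we allow one further constraint. Given a set $E$ of pairs of products, we call $S=\{j_1<j_2<\cdots\}$ *admissible* if every consecutive pair $(j_s,j_{s+1})$ belongs to $E$. When $E$ contains all pairs, every assortment is admissible. We want to solve

$$z^*=\max\Big\{\mathrm{Rev}(S)\ :\ S\text{ is admissible},\ \sum_{j\in S}c_j\le C\Big\}. \tag{2}$$

We discard the products with $c_j>C$, so that all singletons are feasible. Let $\underline z=\max_j\mathrm{Rev}(\{j\})$, and assume that $\underline z>0$, since the problem is otherwise trivial. Because $\mathrm{Rev}(S)\le\sum_{j\in S}\mathrm{Rev}(\{j\})$, we have

$$\underline z\le z^*\qquad\text{and}\qquad \mathrm{Rev}(S)\le n\,\underline z\ \text{ for all }S. \tag{3}$$

**Computational Complexity.** The next two theorems hold with no capacity constraint and with every assortment admissible. The first shows that the FPTAS for nested consideration sets cannot extend to all single crossing weights. Its proof is in Appendix A.

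**Theorem 1** *Unless P = NP, problem (2) has no FPTAS under condition (1).*

We call positive weights *$s$-crossing* if, for all products $i,j$ and all $\theta>0$, the sequence $(v_{jk}-\theta\,v_{ik}:k=1,\ldots,m)$ changes sign at most $s$ times, ignoring zeros. For $s=1$, this means that each ratio $v_{jk}/v_{ik}$ is monotone in $k$. That property is equivalent to (1) once the products are sorted by $v_{jm}/v_{j1}$. Thus, $s=2$ is the next case after ours.

**Theorem 2** *There is a constant $\epsilon_0>0$ such that obtaining a $1-\epsilon_0$ fraction of $z^*$ is NP-hard in each of the following cases.*

(a) *The weights are positive and 2-crossing.*

(b) *The weights have the form $v_{jk}=w_j\,e^{\gamma_kq_j}\,\mathbf 1(r_j\le b_k)$, where $q_j$ and $r_j$ increase in $j$, while $w_j$ and the triples $(\gamma_k,b_k,v_{0k})$ are arbitrary.*

Part (b) shows that the alignment between coefficients and cutoffs in Section 1 cannot simply be dropped. The proof is in Appendix B. Both reductions use exponentially large revenue ratios, which our algorithm permits.

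## 3 Describing an Assortment through a Skeleton

We develop the PTAS in three steps. In this section, we bound the weight of an assortment for every type by using a few local sums. In Section 4, we build a network whose paths choose an assortment and report these bounds. In Section 5, we optimize over the paths. We begin by removing zero weights; the proof is in Appendix C.

**Lemma 3** *Given an instance satisfying (1) and $\epsilon\in(0,1)$, we can construct in polynomial time an instance with positive weights satisfying (1), such that every $(1-\epsilon/2)$-approximate solution to the new instance is a $(1-\epsilon)$-approximate solution to the original one.*

From now on, the weights are positive. Let $(a_{jk})$ be any positive matrix satisfying (1), and write $a_k(X)=\sum_{j\in X}a_{jk}$. We will use both $a_{jk}=r_jv_{jk}$ and $a_{jk}=v_{jk}$. If no element of $X$ exceeds an element of $Y$, then adding (1) over $X\times Y$ gives

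$$a_l(X)\,a_k(Y)\le a_k(X)\,a_l(Y)\qquad\text{for }k\le l. \tag{4}$$

Fix $\eta\in(0,1/20]$ and let $\kappa=2+2\lfloor2\log_{1+\eta}(1/\eta)\rfloor=O(\eta^{-1}\log(1/\eta))$. A *skeleton* consists of the following objects, for some $g\ge1$.

- *Pivots* $0=t_0<t_1<\cdots<t_g\le t_{g+1}=n$. They define the product blocks $I_s=\{t_{s-1}+1,\ldots,t_s\}$ for $s=1,\ldots,g+1$. The last block may be empty.
- *Leaders* $1=k_1<\cdots<k_g<k_{g+1}=m+1$. They define the type groups $T_s=\{k_s,\ldots,k_{s+1}-1\}$ for $s=1,\ldots,g$.
- For each group, a set $K_s\subseteq T_s$ of at most $\kappa$ *checkpoints*, which includes the first and last types of $T_s$.

For an assortment $S$, let $S_s=S\cap I_s$ and $S_0=\varnothing$. The skeleton *$\delta$-separates* $S$ if

$$a_{k_s}(S_{s-1})\le\delta\,a_{k_s}(S_s)\quad\text{and}\quad a_{k_s}(S_{s+1})\le\delta\,a_{k_s}(S_s)\qquad\text{for }s=1,\ldots,g. \tag{5}$$

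For group $s$, we measure the blocks on the two sides of its pivot relative to that pivot:

$$L_s(k)=\frac{a_k(S_s)}{a_{t_sk}},\qquad R_s(k)=\frac{a_k(S_{s+1})}{a_{t_sk}}.$$

By (1), each product's contribution to $L_s$ is nonincreasing in $k$, and each product's contribution to $R_s$ is nondecreasing in $k$. For $k\in T_s$, let $k^-\le k\le k^+$ be the nearest checkpoints on either side, and define

$$\mathsf{Lo}_k=a_{t_sk}\big(L_s(k^+)+R_s(k^-)\big),\qquad \mathsf{Up}_k=a_{t_sk}\big(L_s(k^-)+R_s(k^+)\big). \tag{6}$$

These quantities involve only two blocks and two checkpoints. The next lemma shows that the local inequalities (5) control all of the other blocks.

**Lemma 4** *If a skeleton $\delta$-separates $S$ with $\delta<1$, then $\mathsf{Lo}_k\le a_k(S)\le\mathsf{Up}_k/(1-\delta)$ for every type $k$.*

*Proof.* Let $k\in T_s$. The monotonicity of $L_s$ and $R_s$ gives

$$\mathsf{Lo}_k\le a_k(S_s)+a_k(S_{s+1})\le\mathsf{Up}_k.$$

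For $1\le i\le s$, we have $k\ge k_i$, so (4) and (5) imply $a_k(S_{i-1})\le\delta\,a_k(S_i)$. This also holds when $S_i$ is empty, since (5) then forces its neighbors to be empty. Likewise, for $s+1\le i\le g$, we have $k<k_i$, so $a_k(S_{i+1})\le\delta\,a_k(S_i)$. Summing the two geometric series yields $a_k(S)\le(a_k(S_s)+a_k(S_{s+1}))/(1-\delta)$. □

Every assortment has a skeleton for which these bounds are nearly equal.

**Lemma 5** *For every assortment $S$, there is a skeleton that $2\eta$-separates $S$ and satisfies $\mathsf{Up}_k\le(1+3\eta)\,\mathsf{Lo}_k$ for every type $k$.*

*Proof.* If $S$ is empty, then any skeleton works. Otherwise, let

$$\ell_k=\min\{j:a_k(S\cap[1,j])>\eta\,a_k(S)\},\qquad u_k=\max\{j:a_k(S\cap[j,n])>\eta\,a_k(S)\}.$$

The products before $\ell_k$ carry at most an $\eta$ fraction of $a_k(S)$, and so do those after $u_k$. In particular, $\ell_k\le u_k$. By (4), the fraction carried by any prefix is nonincreasing in $k$. Hence $\ell_k$ and $u_k$ are nondecreasing.

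Start with $k_1=1$. Given $k_s$, set $t_s=u_{k_s}$ and let $k_{s+1}$ be the first type with $\ell_k>t_s$. If there is none, stop with $g=s$. The leaders and pivots constructed in this way strictly increase, and $[\ell_{k_s},u_{k_s}]\subseteq I_s$. So, for type $k_s$, the set $S_s$ carries at least a $1-2\eta$ fraction of the weight, while each neighbor carries at most an $\eta$ fraction. Thus, (5) holds with $\delta=\eta/(1-2\eta)\le2\eta$.

To choose the checkpoints of $T_s$, define

$$\bar L(k)=\frac{a_k(S\cap[1,t_s])}{a_{t_sk}},\qquad \bar R(k)=\frac{a_k(S\cap[t_s,n])}{a_{t_sk}}.$$

The first function is nonincreasing and the second is nondecreasing. For $k\in T_s$, we have $\ell_k\le t_s\le u_k$, so both numerators lie between $\eta\,a_k(S)$ and $a_k(S)$. Therefore, $\bar R/\bar L$ is nondecreasing on $T_s$ and takes values in $[\eta,1/\eta]$. Split $T_s$ into the runs on which $\lfloor\log_{1+\eta}(\bar R(k)/(\eta\bar L(k)))\rfloor$ is constant. There are at most $\kappa/2$ runs, and we take their endpoints as checkpoints.

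For $k\in T_s$, the types $k^-$ and $k^+$ belong to the same run. Hence

$$\frac{\bar L(k^-)}{\bar L(k^+)}\cdot\frac{\bar R(k^+)}{\bar R(k^-)}\le1+\eta.$$

Both factors are at least one, so each is at most $1+\eta$. Since $\bar L-L_s$ is nonincreasing and $\bar R-R_s$ is nondecreasing, we get

$$\begin{aligned}
L_s(k^-)-L_s(k^+)&\le\bar L(k^-)-\bar L(k^+)\le\eta\,\bar L(k^+)\le\eta\,\bar L(k),\\
R_s(k^+)-R_s(k^-)&\le\bar R(k^+)-\bar R(k^-)\le\eta\,\bar R(k^-)\le\eta\,\bar R(k).
\end{aligned}$$

Adding these inequalities, multiplying by $a_{t_sk}$ and using Lemma 4, we obtain

$$\mathsf{Up}_k-\mathsf{Lo}_k\le2\eta\,a_k(S)\le\frac{2\eta}{1-2\eta}\,\mathsf{Up}_k.$$

It follows that $\mathsf{Up}_k\le\frac{1-2\eta}{1-4\eta}\,\mathsf{Lo}_k\le(1+3\eta)\,\mathsf{Lo}_k$. □

## 4 Dynamic Programming Formulation

A skeleton may have many blocks, so we cannot enumerate all skeletons. However, (5) and (6) only connect adjacent blocks. We can therefore choose the skeleton and the assortment together from left to right, forgetting the earlier blocks as we go.

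Let $\rho=\eta/(2n)$, and consider the grid consisting of zero and the integer powers of $1+\rho$. To track $a_k(S_s)$, we use a *counter* $\hat a_k(S_s)$ that starts at zero and is rounded down to the grid after each addition. Since $(1+\rho)^n\le1+\eta$, we have

$$\hat a_k(S_s)\le a_k(S_s)\le(1+\eta)\,\hat a_k(S_s). \tag{7}$$

Let $\widehat{\mathsf{Lo}}_k$ and $\widehat{\mathsf{Up}}_k$ be the expressions in (6) computed from the counters. Consider the following procedure, in which "choose" denotes an action. An execution is abandoned if a test fails or a required choice is impossible.

**Step 0.** Choose the first group $T_1$ and its checkpoints $K_1$. Set $s=1$.

**Step 1.** If block $s$ has been declared last, set $t_s=n$. Otherwise, choose $t_s\in\{t_{s-1}+1,\ldots,n\}$. Open a counter $\hat a_k(S_s)$ for each type in $K_{s-1}\cup K_s\cup\{k_{s+1}\}$, omitting undefined sets and nonexistent types. For each $j\in I_s$ in increasing order, choose whether to offer $j$ and update the counters.

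**Step 2.** Skip this step if $s=1$. Test that $\hat a_{k_{s-1}}(S_s)\le3\eta\,\hat a_{k_{s-1}}(S_{s-1})$. If block $s$ is not last, also test that $\hat a_{k_s}(S_{s-1})\le3\eta\,\hat a_{k_s}(S_s)$. Then, for each $k\in T_{s-1}$ in increasing order, test that $\widehat{\mathsf{Up}}_k\le(1+5\eta)\,\widehat{\mathsf{Lo}}_k$ and *report* $\widehat{\mathsf{Lo}}_k$ for type $k$.

**Step 3.** If block $s$ is last, stop. Otherwise, forget block $s-1$ and group $s-1$. If $m\in T_s$, declare block $s+1$ last. If not, choose $T_{s+1}$ and $K_{s+1}$. Increase $s$ by one and go to Step 1.

We run one copy of this procedure for the numerators and one for the denominators. The next proposition describes the resulting state space.

**Proposition 6** *In time $(\mathcal L/\eta)^{O(\kappa)}$, we can construct an acyclic network $G$ with a source and a sink, whose arcs may carry a product decision or a report, with the following properties.*

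(a) *Each source-sink path makes exactly one decision for each product, and the resulting assortment is admissible. Every admissible assortment arises from some path.*

(b) *Each source-sink path has exactly one numerator report $\hat P_k$ and one denominator report $\hat V_k$ for each type $k$. Reports of each kind appear in the order $1,\ldots,m$.*

(c) *If the path offers $S$, then for every type $k$,*

$$(1-10\eta)\sum_{j\in S}r_jv_{jk}\le\hat P_k\le\sum_{j\in S}r_jv_{jk},\qquad (1-10\eta)\sum_{j\in S}v_{jk}\le\hat V_k\le\sum_{j\in S}v_{jk}.$$

*Proof.* Consider a completed execution of one copy. By (7) and the first two tests, its skeleton $4\eta$-separates its assortment. Lemma 4, (7) and the third test give

$$\widehat{\mathsf{Lo}}_k\le a_k(S)\le\frac{(1+\eta)(1+5\eta)}{1-4\eta}\,\widehat{\mathsf{Lo}}_k\le\frac{\widehat{\mathsf{Lo}}_k}{1-10\eta}.$$

Conversely, for any $S$, the skeleton from Lemma 5 passes all tests, because $2\eta(1+\eta)\le3\eta$ and $(1+3\eta)(1+\eta)\le1+5\eta$.

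Now run the copies for $(r_jv_{jk})$ and $(v_{jk})$, each with its own skeleton. Advance the first copy until it needs a product decision or stops, do the same for the second, and then give both the same decision. We also store the last offered product and allow only decisions that respect $E$. The nodes of $G$ are the states of this joint procedure, with all completed states merged into the sink. Its arcs are the elementary transitions, each carrying at most one decision or report. Every transition advances the procedure, so $G$ is acyclic. Properties (a), (b) and (c) follow from the preceding paragraph.

A state consists of $O(\kappa)$ indices and $O(\kappa)$ counters. Let $a_{\min}$ and $a_{\max}$ be the extreme entries of the relevant matrix. A nonzero counter lies in $[a_{\min}/2,\,n\,a_{\max}]$, so it has $O(n\eta^{-1}\log(2n\,a_{\max}/a_{\min}))$ possible values. This count and the encoding length of each value are polynomial in $\mathcal L/\eta$. The bound on the running time follows. □

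We give an arc that offers product $j$ the space consumption $c_j$, and all other arcs zero consumption. For a source-sink path $\pi$, the *reward* of type $k$ is $\lambda_k\hat P_k/(v_{0k}+\hat V_k)$. Let $F(\pi)$ be the total reward. If $\pi$ offers $S$, then Proposition 6 gives

$$(1-10\eta)\,\mathrm{Rev}(S)\le F(\pi)\le\frac{\mathrm{Rev}(S)}{1-10\eta}. \tag{8}$$

## 5 Polynomial Time Approximation Scheme

Maximizing $F$ is not an ordinary path problem, since each reward depends on two arcs. These arcs can be far apart: a type may mostly buy one set of products while generating most of its revenue from another. Storing all unmatched reports would take exponentially many states. Instead, we traverse several portions of the path at once, using the fact that both kinds of reports appear in the same order.

**Proposition 7** *For every integer $h\ge2$, we can construct an acyclic network $H$ of size $|G|^{O(h)}$, with a space consumption and a nonnegative reward on each arc, such that the following hold.*

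(a) *Each source-sink path in $H$ has at most $m$ arcs with positive reward. It yields a source-sink path $\pi$ in $G$ with the same space consumption, and its total reward is at most $F(\pi)$.*

(b) *For each source-sink path $\pi$ in $G$, there is a source-sink path in $H$ with the same space consumption and a total reward of at least $(1-1/h)\,F(\pi)$.*

*Proof.* Number the nodes of $G$ in topological order. The nodes of $H$ are the nodes of $G$, together with all tuples $(y_1,\ldots,y_h\,;\,u_1,\ldots,u_h)$ of such nodes. We view $y_i$ as the position of pointer $i$ and $u_i$ as its destination. The source and sink are those of $G$. There are four kinds of arcs.

- An *opening* arc goes from $u_0$ to $(u_0,\ldots,u_{h-1}\,;\,u_1,\ldots,u_h)$, for any $u_0\le u_1\le\cdots\le u_h$ with $u_0<u_h$.
- A *single move* advances one pointer along an arc of $G$ and has the space consumption of that arc.
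- A *double move* advances two adjacent pointers together, one along a numerator report and the other along a denominator report for the same type. It earns the reward determined by these reports.
- A *closing* arc goes from $(u_1,\ldots,u_h\,;\,u_1,\ldots,u_h)$ to $u_h$.

All other rewards and consumptions are zero. We call the portion of a path from an opening arc to the next closing arc a *round*. Each move increases $\sum_iy_i$, and each round ends at a later node of $G$ than it starts. Hence $H$ is acyclic.

In a round, pointer $i$ traces a path from $u_{i-1}$ to $u_i$. Concatenating these paths over all pointers and rounds gives a source-sink path $\pi$ in $G$. Each arc of $\pi$ is traversed exactly once, so the space consumption is preserved and the reward of each type is earned at most once. This proves (a).

For (b), fix $\pi$. Let $\mathsf{early}(k)<\mathsf{late}(k)$ be the positions along $\pi$ of the two reports for type $k$. Both functions are strictly increasing, as they are the minimum and maximum of two strictly increasing sequences. Set $b_1=1$, and let $b_{i+1}$ be the first type $k$ with $\mathsf{early}(k)>\mathsf{late}(b_i)$. If there is none, set $b_{i+1}=m+1$ and stop. This partitions the types into batches $B_i=\{b_i,\ldots,b_{i+1}-1\}$.

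Cut $\pi$ immediately before each position $\mathsf{late}(b_i)$, obtaining nonempty zones $Z_1,Z_2,\ldots$. For $k\in B_i$, we have

$$\mathsf{late}(b_{i-1})<\mathsf{early}(k)<\mathsf{late}(b_i)\le\mathsf{late}(k)<\mathsf{late}(b_{i+1}),$$

where undefined terms are omitted. Thus, the early reports of $B_i$ lie in $Z_i$ and its late reports lie in $Z_{i+1}$.

For some residue $i_0$ modulo $h$, the batches with $i\equiv i_0$ have a total reward of at most $F(\pi)/h$. Call the types in all other batches *retained*. End a round after each zone $Z_i$ with $i\equiv i_0$, and after the last zone. Each round then contains at most $h$ zones, and both reports of a retained type lie in the same round. Assign one pointer to each zone in order, padding the round with empty zones if necessary.

We traverse the two reports of each retained type by a double move, and every other arc by a single move. It remains to show that this rule cannot get stuck. Suppose that some pointer has not finished and no single move is available. Then every unfinished pointer stands before a report of a retained type. Say that it *waits to the right* if the report is early, and *waits to the left* if it is late. In either case, the matching report has not been traversed, so the neighbor in that direction is also unfinished.

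The leftmost unfinished pointer therefore waits to the right. Take the rightmost pointer that waits to the right, and let $Z_i$ be its zone. The pointer in $Z_{i+1}$ is unfinished and must wait to the left. Both pointers stand before reports of $B_i$. These reports have been traversed in pairs and appear in the same order in the two zones. Hence both pointers stand before the first remaining type of $B_i$, and a double move is available.

All pointers thus reach their destinations, and the resulting path earns the reward of every retained type. □

We can now prove the main result.

**Theorem 8** *Assume that the weights satisfy (1). For any $\epsilon\in(0,1)$, a deterministic algorithm finds a feasible solution to problem (2) with an expected revenue of at least $(1-\epsilon)\,z^*$ in time $(\mathcal L/\epsilon)^{O(\epsilon^{-2}\log(2/\epsilon))}$, where $\mathcal L$ is the encoding length of the instance.*

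*Proof.* By Lemma 3, it suffices to obtain a $1-\epsilon/2$ fraction of the optimum for positive weights. Let $h=\lceil44/\epsilon\rceil$ and $\eta=1/h$, and construct $G$ and $H$. Let $\Delta=\eta\,\underline z/m$. For an arc $e$ of $H$, let $c(e)$ be its space consumption, and let $f(e)$ be its reward divided by $\Delta$ and rounded down to an integer. By (3), (8) and Proposition 7(a), the values $f(e)$ add up to at most $2nmh$ along any source-sink path.

For $z\in\{0,\ldots,2nmh\}$, let $\Theta(u,z)$ be the least space needed to go from node $u$ to the sink while collecting at least $z$ rounded units. In reverse topological order, we compute

$$\Theta(u,z)=\min_{e=(u,u')}\Big\{c(e)+\Theta\big(u',\max\{z-f(e),0\}\big)\Big\}. \tag{9}$$

At the sink, $\Theta$ is zero for $z=0$ and infinite otherwise. A minimum over no arcs is infinite. Take the largest $z$ whose value at the source is at most $C$, and recover the corresponding path and assortment $\hat S$. Space is never rounded, so $\hat S$ is feasible.

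By Proposition 6(a), (8) and Proposition 7(b), some path in $H$ uses at most $C$ units of space and has a reward of at least $(1-\eta)(1-10\eta)\,z^*$. Rounding loses at most $m\Delta\le\eta\,z^*$. The selected path therefore has a reward of at least $(1-12\eta)\,z^*$. Proposition 7(a) and (8) now give

$$\mathrm{Rev}(\hat S)\ge(1-10\eta)(1-12\eta)\,z^*\ge(1-22\eta)\,z^*\ge(1-\epsilon/2)\,z^*.$$

The running time is $(\mathcal L/\eta)^{O(\kappa h)}$, which is the stated bound. □

## 6 Extensions to Pricing and Multiple Classes

Suppose that the firm also picks a price for each offered product $j$ from a finite menu of positive prices. At price $p$, the product has revenue $p$ and weight $v_{jk}(p)$ for type $k$. The menus and weights are listed in the input.

**Corollary 9** *Capacitated joint assortment and price optimization has a PTAS in each of the following cases, where the functions $w_j\ge0$ are arbitrary.*

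(a) *We have $v_{jk}(p)=w_j(p)\,v_{jk}$, where $(v_{jk})$ satisfies (1).*

(b) *We have $v_{jk}(p)=w_j(p)\,\phi_{pk}$, where $(\phi_{pk})$ is nonnegative and satisfies (1) with prices in increasing order, and the prices of the offered products must be nondecreasing in the product index.*

*Proof.* Treat each pair $(j,p)$ as a product with space consumption $c_j$. In case (a), sort the pairs by $j$. In case (b), sort them by $p$ and break ties by $j$. In both cases, the weights satisfy (1). Allow $(j,p)$ to be followed by a later pair $(j',p')$ exactly when $j<j'$. The admissible sets are then the permitted price assignments, so Theorem 8 applies. □

Case (a) includes the mean utility $\gamma_kq_j-p$ of vertical differentiation. Case (b) includes $\phi_{pk}=e^{-\beta_kp}$. It also includes $\phi_{pk}=\mathbf 1(p\le b_k)$, where the chosen prices determine the consideration sets.

With a bounded revenue ratio, we can also combine several populations. For example, each latent class may have its own product constants and its own distribution of the price coefficient.

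**Corollary 10** *Fix $d\ge1$ and $\chi\ge1$. Problem (2) has a PTAS when $\max_jr_j\le\chi\min_jr_j$ and the types are given in $d$ classes, each satisfying (1) with the same product order.*

*Proof.* Make the weights positive class by class, as in Appendix C. For each class, apply Lemma 5 to $(v_{jk})$ with $\eta/\chi$ in place of $\eta$, enlarging $\kappa$ accordingly. The block sums, $\mathsf{Lo}_k$ and $\mathsf{Up}_k-\mathsf{Lo}_k$ are all sums of nonnegative contributions from individual products. Multiplying each contribution by $r_j$ changes the ratio of two such sums by a factor of at most $\chi$. Hence the same skeleton satisfies the conclusions of Lemma 5, with parameter $\eta$, for both $(v_{jk})$ and $(r_jv_{jk})$.

One procedure with two sets of counters can therefore make both reports for a type on a single arc, which carries that type's reward. Run the $d$ procedures with common product decisions, as in Proposition 6. The resulting network has polynomial size and satisfies (8). Applying (9) to it directly completes the proof. □

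## 7 Conclusions and Future Research

Single crossing makes capacitated assortment optimization approximable to any fixed accuracy in polynomial time, however many customer types there are. A second crossing destroys this property unless P = NP. One open question is whether the running time can be improved to $f(\epsilon)\,\mathcal L^{O(1)}$, which Theorem 1 does not exclude. Another concerns a random coefficient combined with arbitrary price cutoffs. Theorem 2(b) rules out a PTAS in general, but leaves open the case of a bounded revenue ratio. It would also be useful to remove the ordering of prices in Corollary 9(b) for natural weight functions.

## A Appendix: Proof of Theorem 1

In this appendix and the next, we leave the arrival probabilities unnormalized. This does not affect approximation ratios.

We reduce from exact cover, which is NP-complete; see Garey and Johnson (1979). Given $B\in\{0,1\}^{n\times m}$, it asks whether some $S\subseteq\{1,\ldots,n\}$ satisfies $\sum_{j\in S}B_{jk}=1$ for all $k$. Let $A=3(1+nm)$ and

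$$v_{jk}=A\,(1+jk)+B_{jk}.$$

These weights increase in $k$. They satisfy (1), because for $i<j$ and $k<l$,

$$v_{ik}v_{jl}-v_{jk}v_{il}\ge A^2(j-i)(l-k)-2A(1+nm)-1>0.$$

For integers $1\le s\le n$ and $1\le t\le n^2$, define the targets $\tau_k=A(s+tk)+1$. Write $v_k(S)=\sum_{j\in S}v_{jk}$. An exact cover $S$ satisfies $v_k(S)=\tau_k$ for all $k$ when $s=|S|$ and $t=\sum_{j\in S}j$. Conversely, reducing modulo $A>n$ shows that any set meeting all targets is an exact cover. It suffices to decide, for each of the $n^3$ pairs $(s,t)$, whether the targets can be met.

Fix a pair, and let

$$W=\sum_{j=1}^nv_{jm},\qquad \gamma=\frac1{4\tau_m^2(1+W)},\qquad U=\frac{4m^2W^2}{\gamma},\qquad d_j=\sum_{k=1}^m\frac{v_{jk}}{\tau_k}.$$

Product $j\le n$ has revenue $r_j=1-d_j/(4Uv_{jm})$, which lies in $[1-m/(4U),1]$. Type $k\le m$ has $\lambda_k=1$ and $v_{0k}=\tau_k$. Add a product $n+1$ with revenue $U$ and zero weight for these types. Add a type $m+1$ with $\lambda_{m+1}=U^2$, no purchase weight $U-1$, weight $v_{jm}$ for each $j\le n$, and weight one for product $n+1$. Condition (1) still holds.

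For $S\subseteq\{1,\ldots,n\}$, let $y_k=v_k(S)/\tau_k\le W$, so that $\sum_{j\in S}d_j=\sum_ky_k$. Under the assortment $S\cup\{n+1\}$, type $k\le m$ contributes $y_k/(1+y_k)$, up to an error of $m/(4U)$. Type $m+1$ contributes exactly

$$U^2-\frac{\frac14\sum_ky_k}{1+v_m(S)/U},$$

which differs from $U^2-\frac14\sum_ky_k$ by at most $mW^2/(4U)$. Thus, up to a total error of at most $\gamma/4$, the expected revenue is

$$U^2+\sum_{k=1}^m\Big(\frac{y_k}{1+y_k}-\frac{y_k}4\Big)=U^2+\frac m4-\sum_{k=1}^m\frac{(y_k-1)^2}{4(1+y_k)}.$$

If $S$ misses a target, then $|y_k-1|\ge1/\tau_m$ for some $k$, so the last sum is at least $\gamma$. An assortment without product $n+1$ earns at most $m+UW\le U^2$. Hence $z^*\ge U^2+m/4-\gamma/4$ if the targets can be met, and $z^*\le U^2+m/4-3\gamma/4$ otherwise. Since $U$ and $1/\gamma$ are polynomial in $n$ and $m$, an FPTAS would distinguish these cases in polynomial time. □

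## B Appendix: Proof of Theorem 2

Alimonti and Kann (2000) show that maximum cut on cubic graphs is APX-hard. In particular, for some $\epsilon_1>0$, it is NP-hard to find a cut with a $1-\epsilon_1$ fraction of the maximum size. Take a cubic graph on vertices $1,\ldots,\nu$ with maximum cut size $\mathrm{MC}\ge3\nu/4$. Let $Q=\nu^3$ and $M=Q^2$. Every type below has no purchase weight $1/Q$, and all data have polynomial encoding length. We write $x_j=1$ if product $j$ is offered and $x_j=0$ otherwise.

**Part (a).** Replace each edge by two opposite arcs, and number the arcs $e=1,\ldots,3\nu$. For each vertex $i$, create two *switch* products $i^+$ and $i^-$. For each arc $e=(i,j)$, create two *link* products, one attached to $i^+$ and the other to $j^-$. Each switch has three links. Also create a *premium* product $*$. With $D=4\nu$, we give each product two positions $\sigma$ and $\tau$, a base weight $w$ and a revenue $r$.

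| Product | $\sigma$ | $\tau$ | $w$ | $r$ |
|---|---|---|---|---|
| link of arc $e$ attached to $i^+$ | $4i-3$ | $e$ | $M^{-D-\tau}$ | $M^{D+\tau-\sigma}$ |
| switch $i^+$ | $4i-2$ | $-D$ | $M^{-\sigma}$ | $1$ |
| switch $i^-$ | $4i-1$ | $-D$ | $M^{-\sigma}$ | $1$ |
| link of arc $e$ attached to $i^-$ | $4i$ | $e$ | $M^{-D-\tau}$ | $M^{D+\tau-\sigma}$ |
| premium | $-D$ | $0$ | $M^{-D}$ | $M^{3D}$ |

For an interval $J=[l,u]$, let

$$\psi_J(y)=y-\mathrm{dist}(y,J)=\min\{y,l\}+\min\{y,u\}-l.$$

There are two families of types. The first has a type for each $J=[s,s+1]$ with $s\in\{4i-3,4i-2,4i-1\}$ for some vertex $i$. Its weights are $w_jM^{\psi_J(\sigma_j)}$. The second has a type for each $J=[e,e]$ with $e$ an arc. Its weights are $w_jM^{D+\psi_J(\tau_j)}$.

List the first family by decreasing $s$, followed by the second by increasing $e$. For $y\le y'$, the difference $\psi_J(y')-\psi_J(y)$ is nonnegative and nondecreasing in both endpoints of $J$. Hence, for any products $j$ and $j'$, the ratio of their weights moves monotonically toward $w_j/w_{j'}$ from one side along the first family. Along the second family, it stays on one side of that value and moves monotonically away from it. Inserting $w_j/w_{j'}$ between the families gives two monotone sequences with a common endpoint. The weights are therefore 2-crossing.

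For a type in the first family, a switch has $v=rv=M^{-\mathrm{dist}(\sigma,J)}$. A link has $rv=M^{-\mathrm{dist}(\sigma,J)}$ and $v\le1/M$. The premium product has $v\le rv\le1/M$. For the type of arc $e$, its two links have weight one and all other products have weight at most $1/M$. The premium product has $rv=M^{3D-e}$, which is at least $M$ times that of any other product. We choose the arrival rates as follows. Each stated contribution is accurate to within $O(\nu/Q)$.

- If $J$ contains a switch $a$ and its links, set $\lambda=1/Q$. The contribution is $(1-x_a)\sum_{b}x_b$, where $b$ ranges over the links of $a$.
- If $J$ contains the two switches of vertex $i$, set $\lambda=3$. The contribution is $3\max\{x_{i^+},x_{i^-}\}$.
- For an arc $e$ with links $b$ and $b'$, set $\lambda=M^{e-3D}/Q$. The contribution is $x_*(1-x_b)(1-x_{b'})$.

Let $\Phi(x)$ be the sum of these expressions. There are $6\nu$ types, so the expected revenue is $\Phi(x)+O(1/\nu)$, uniformly in $x$.

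We can modify any $x$ as follows without decreasing $\Phi$. First, offer the premium product. Next, offer each link exactly when its switch is not offered. Adding such a link gains one and loses at most one, while removing the link of an offered switch loses nothing. We maintain this rule from here on. If a vertex has neither switch offered, offer one, which loses three and gains at least three. If it has both, withdraw one, which gains three and loses at most three.

Each vertex now has exactly one offered switch, and $\Phi$ equals $6\nu$ plus the size of the corresponding cut. Every cut arises in this way. So $z^*=6\nu+\mathrm{MC}+O(1/\nu)$, and a $(1-\epsilon)$-approximate assortment yields a cut of size at least $(1-9\epsilon)\,\mathrm{MC}-O(1/\nu)$. This proves (a) with $\epsilon_0=\epsilon_1/10$.

**Part (b).** Use products $1,\ldots,\nu+1$ with qualities $q_j=j$ and revenues $r_j=M^{(\nu+1)^2j}$. For $l\le u$, define a type $(l,u)$ with weights

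$$v_j=M^{-(j-l)^2}\,\mathbf 1(j\le u)=M^{-l^2}\,M^{-j^2}\,M^{2l\,q_j}\,\mathbf 1(r_j\le r_u).$$

Multiplying all weights of this type, including its no purchase weight, by $M^{l^2}$ puts them in the required form.

For this type, product $l$ has weight one and all others have weight at most $1/M$. Also, $r_jv_j\le r_uv_u/M$ for $j<u$. If $l<u$, set $\lambda=1/(Q\,r_uv_u)$, so that the type contributes $x_u(1-x_l)+O(\nu/Q)$. If $l=u$, set $\lambda=1/r_l$, so that it contributes $x_l+O(\nu/Q)$.

For each edge $\{l,u\}$ with $l<u$, include two copies of type $(l,u)$, one of type $(l,l)$ and one of type $(u,\nu+1)$. Up to $O(\nu/Q)$, they contribute

$$2x_u(1-x_l)+x_l+x_{\nu+1}(1-x_u)\ \le\ 1+\mathbf 1(x_l\ne x_u),$$

with equality when $x_{\nu+1}=1$. Thus, $z^*=3\nu/2+\mathrm{MC}+O(1/\nu)$, and a $(1-\epsilon)$-approximate assortment yields a cut of size at least $(1-3\epsilon)\,\mathrm{MC}-O(1/\nu)$. This proves (b) with the same $\epsilon_0$. □
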